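# On the Minimum Distance and Decoding Radius of Fixed-Rate Raptor Codes with Arbitrary Precodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary fixed-rate Raptor codes are studied for an arbitrary precode, linear or not, chosen independently of the LT matrix. Let $\Omega(x)$ be the output degree polynomial and $\omega=-\min_{|x|\le1}\Omega(x)$. It is shown that relative distance $\delta$ implies correction of any fraction of random errors below $\delta/(1+\omega)$, and that for no $\Omega$ can this constant be improved. When $\omega=0$, for example when all degrees are even, two sharp results follow at every rate. The code is reliable on every binary-input symmetric channel of capacity above $1-H_b(\delta)$, and the largest expected minimum distance over all precodes is the Gilbert–Varshamov distance up to an additive constant. The standardized distribution has $\omega<6\cdot10^{-5}$. For every $\Omega$, capacity above $(1-H_b(\delta))/(1-\delta)$ suffices.

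## I. Introduction

A fountain encoder draws each output symbol independently of the previous ones. In a Luby Transform (LT) code [1] the symbol is the sum of a few randomly selected inputs. A Raptor code [2] applies an LT code to the output of a precode. Stopping the encoder after $n$ symbols gives a block code, whose distance properties can be studied like those of any other.

Lázaro, Paolini, Liva and Bauch [3], [4] computed the average weight distribution of these codes for linear random precodes. Their rate–distance curves approach the Gilbert–Varshamov (GV) bound from below as the precode rate decreases. Their analysis relies on the known spectrum of the precode. It does not say what another precode could achieve, nor what the minimum distance of a Raptor code implies by itself.

For general binary codes both matters are unresolved. A linear code of relative distance $\delta$ corrects random errors up to the Johnson radius $J(\delta)=\frac12(1-\sqrt{1-2\delta})$, which is about $\delta/2$ at high rates [5], [6]. Decoding up to nearly $\delta$ is known for large alphabets [7]. In the binary case it would imply that the GV rate is optimal, whereas the known converse bounds [8], [9] stay well above that rate. At finite length the GV distance can be exceeded by order $\log n$ [10], [11].

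More is known for special ensembles. The minimum distance of uniformly random linear codes is known precisely [12]. Codes obtained by sampling the coordinates of a code of small bias attain both the GV bound and capacity [13].

In this paper we ask how many random errors a fixed-rate Raptor code of given minimum distance must correct, whatever its precode. If the degree polynomial is nonnegative on $[-1,1]$, the answer is asymptotically the whole minimum distance, rather than half of it. This yields the best distance over all precodes at every rate, and the smallest channel capacity at which a given distance guarantees reliability. For the other degree distributions we obtain bounds that do not match exactly. They agree to within $3\cdot10^{-5}$ in rate for the two distributions of [3], and to first order in the redundancy at high rates for every distribution.

Our main argument modifies one output symbol at a time. This is the interpolation method, applied to the conditional entropy of sparse-graph codes in [14] and to combinatorial optima in [15]. The bound for general distributions adapts the averaging argument behind the Johnson and Elias–Bassalygo bounds. The passage to other channels uses a known extremal property of the binary symmetric channel (BSC) [16].

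Section II fixes the notation. Section III relates minimum distance to random errors and derives the best distance and a bound on the growth rate. Section IV treats symmetric channels, Section V gives the rate regions, and Section VI concludes.

## II. Preliminaries

A *precode* is any map $c:\mathbb F_2^k\to\mathbb F_2^h$ with $1\le k\le h$. We fix a degree distribution $\Omega(x)=\sum_{j=1}^{d_{\max}}\Omega_jx^j$ and assume $h\ge d_{\max}$. The LT matrix $\mathbf G$ has $n$ independent rows of length $h$. Each row is obtained by drawing a degree $j$ from $\Omega$ and placing ones in $j$ distinct uniformly random positions.

The message $u$ is encoded as $\mathbf Gc(u)$. The precode is fixed before $\mathbf G$ is drawn, and random precodes independent of $\mathbf G$ are covered by conditioning. The rates are $r_{\mathsf o}=k/h$, $r_{\mathsf i}=h/n$ and $r=k/n$.

We write $|\cdot|$ for Hamming weight and $U$ for a uniformly random message. The binary entropy function is $H_b$, and $\delta_{\rm GV}(r)\le1/2$ solves $H_b(\delta)=1-r$. The minimum distance and its mean are

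$$d=\min_{u\ne u'}|\mathbf G(c(u)+c(u'))|,\qquad \bar d=\mathbb E\,d .$$

If a function $F(\mathbf G)$ changes by at most one when one row is replaced, McDiarmid's inequality [17] gives, for $s>0$,

$$\Pr\{F\le \mathbb EF-s\}\le e^{-2s^2/n},\qquad \Pr\{F\ge \mathbb EF+s\}\le e^{-2s^2/n}.\tag{1}$$

In particular $d=\bar d+o(n)$ with high probability.

As in [3], let $p_l$ be the probability that an output symbol equals one when the intermediate word has weight $l$. If the $j$ positions of a row were drawn with replacement, they would be distinct except with probability at most $\binom j2/h$. Hence

$$|1-2p_l-\Omega(1-2l/h)|\le d_{\max}^2/h.\tag{2}$$

**Definition 1 (Excess).** The *excess* of $\Omega$ and its finite-length version are

$$\omega=-\min_{|x|\le1}\Omega(x),\qquad \omega_h=\max\{0,\ \max_l\,(2p_l-1)\}.$$

Since $\Omega(0)=0$ we have $\omega\ge0$, and (2) gives $\omega_h\le\omega+d_{\max}^2/h$. The excess is zero if all degrees are even. Moreover $\Omega(x)\ge-\Omega_1+(2\Omega_2-1)x^2$ on $[-1,1]$, so

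$$\omega\le\Omega_1+\max\{0,1-2\Omega_2\}.$$

Thus the excess is also zero if $\Omega_1=0$ and $\Omega_2\ge1/2$. It is small for the soliton-like distributions used with belief propagation.

## III. Distance Properties with Arbitrary Precodes

### A. Minimum Distance and Random Errors

Let $e_w$ be the vector of length $n$ with ones in its first $w$ positions. Define

$$M_w(u)=\min_{u'\ne u}|\mathbf G(c(u)+c(u'))+e_w|.$$

Then $d\le M_0(u)$. If $u$ is sent and the error pattern is $e_w$, the message $u$ is the unique nearest one exactly when $M_w(u)>w$. Since the rows are exchangeable, replacing $e_w$ by another vector of weight $w$ does not change the distribution of $M_w(u)$.

The triangle inequality allows each error to reduce $M_w(u)$ by one. The next lemma shows that on average the reduction is at most $\omega_h$.

**Lemma 1.** For every precode, every $u$ and $0\le w\le n$,

$$\mathbb E\,M_w(u)\ge\mathbb E\,M_0(u)-\omega_hw .$$

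*Proof.* We compare $M_s(u)$ with $M_{s+1}(u)$. Let $a$ be row $s+1$, and condition on all the other rows. On those rows $e_s$ and $e_{s+1}$ agree.

For $v\in\{c(u)+c(u'):u'\ne u\}$, count the positions other than $s+1$ at which $\mathbf Gv$ differs from $e_s$. Let $m$ be the smallest count, and let $\mathcal B$ be the set of vectors $v$ attaining it. Put $b=\#\mathcal B\ge1$. Neither $m$ nor $\mathcal B$ depends on $a$. Every vector outside $\mathcal B$ has count at least $m+1$, so

$$M_s(u)=m+\mathbb 1\{a\cdot v=1\ \text{for all } v\in\mathcal B\},$$

$$M_{s+1}(u)=m+\mathbb 1\{a\cdot v=0\ \text{for all } v\in\mathcal B\}.$$

Writing the indicators as products and expanding, we obtain

$$M_{s+1}(u)-M_s(u)=\prod_{v\in\mathcal B}\frac{1+(-1)^{a\cdot v}}2-\prod_{v\in\mathcal B}\frac{1-(-1)^{a\cdot v}}2=2^{1-b}\sum_{S}(-1)^{a\cdot v_S}.$$

Here $S$ runs over the $2^{b-1}$ subsets of $\mathcal B$ of odd size, and $v_S=\sum_{v\in S}v$. The expectation of $(-1)^{a\cdot v_S}$ over $a$ is $1-2p_{|v_S|}\ge-\omega_h$. Therefore $\mathbb EM_{s+1}(u)\ge\mathbb EM_s(u)-\omega_h$. Summing over $s<w$ proves the lemma. ∎

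**Theorem 1.** Fix any precode, any message and any error pattern of weight $w$. If $\Delta=\bar d-(1+\omega_h)w$ is positive, then nearest-codeword decoding fails or ties with probability at most $e^{-2\Delta^2/n}$ over $\mathbf G$.

*Proof.* Lemma 1 gives $\mathbb EM_w(u)\ge w+\Delta$. Apply (1) to $M_w(u)$. ∎

The limiting constant $1+\omega$ cannot be lowered for any $\Omega$. To see this, take a precode with two words at distance $l$, where $1-2l/h$ tends to a minimizer of $\Omega$ on $[-1,1]$. Then $\bar d/n=p_l\to(1+\omega)/2$. On the other hand $\mathbb EM_w(u)-w=p_l(n-2w)$, so decoding fails with high probability at any error fraction above $1/2$.

### B. Best Minimum Distance

The next lemma is the usual sphere-packing count.

**Lemma 2.** For every precode, $\Pr\{M_w(U)>w\}\le2^{n-k}/\binom nw$.

*Proof.* Replace $e_w$ by a uniformly random vector $e$ of weight $w$, and fix $\mathbf G$. Consider the pairs $(u,e)$ for which $u$ is the unique nearest message to $\mathbf Gc(u)+e$. Distinct such pairs give distinct received words, so at most $2^n$ of the $2^k\binom nw$ pairs are of this kind. ∎

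Define the finite-length GV distance as

$$d_{\rm GV}(n,k)=\min\Big\{w:\binom nw\ge2^{n-k}\Big\}.$$

**Theorem 2.** For every $\Omega$ and $r_0\in(0,1)$ there is a constant $K$ such that, for all large $n$ and $r_0n\le k\le n$,

$$d_{\rm GV}(n,k)-K\ \le\ \sup\bar d\ \le\ (1+\omega)\,d_{\rm GV}(n,k)+K .$$

The supremum is over all precodes of all lengths $h$. In particular, it equals $d_{\rm GV}(n,k)+O(1)$ if $\omega=0$.

*Proof.* Put $w=d_{\rm GV}(n,k)$. Choose $\gamma>0$ with $H_b(\frac12-2\gamma)>1-r_0$, so that $w\le(\frac12-2\gamma)n$ for large $n$. With $\rho=(1-2\gamma)/(1+2\gamma)$ we have

$$\binom ns\le\rho\binom n{s+1}\qquad\text{whenever } s+1\le(\tfrac12-\gamma)n.\tag{3}$$

For the upper bound, note that $M_w(U)\le M_{w+i}(U)+i$. For $0\le i\le\gamma n$, Lemma 2 and (3) give

$$\Pr\{M_w(U)>w+2i\}\le\Pr\{M_{w+i}(U)>w+i\}\le\rho^i .$$

Consequently

$$\mathbb EM_w(U)\le w+\frac2{1-\rho}+n\rho^{\lfloor\gamma n\rfloor}=w+O(1).$$

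By Lemma 1, $\bar d\le\mathbb EM_w(U)+\omega_hw$. Since $h\ge r_0n$, we have $\omega_hw\le\omega w+d_{\max}^2/r_0$, and the upper bound follows.

For the lower bound, take $h=n^3$ and a linear precode with a uniformly random generator matrix. Except with probability $O(1/n)$, the rows of $\mathbf G$ have disjoint supports. In that case the overall generator matrix is uniformly random. Using $\binom n{w-1}<2^{n-k}$ and (3), the conditional probability that $d\le w-1-i$ is at most

$$2^{k-n}\sum_{s\le w-1-i}\binom ns\le\frac{\rho^i}{1-\rho}.$$

The average of $\bar d$ over these precodes is therefore at least $w-O(1)$. ∎

Thus, when $\omega=0$, even the logarithmic gain of the codes in [10], [11] is out of reach for every precode. It matters that the precode is chosen before the LT matrix. If $\mathbf G$ has independent rows and is known in advance, any code of length $n$ can be realized.

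A slightly weaker bound holds with no condition on the degrees.

**Proposition 1.** For every $\Omega$, every precode and every integer $w\ge0$,

$$\Pr\{d>w\}\le2^{n+w-k}\Big/\binom{n+w}{w}.$$

*Proof.* Place $w$ further independent rows before the $n$ rows of $\mathbf G$. For the extended code $M_w(U)\ge d$, because $e_w$ vanishes on the original rows. Apply Lemma 2 at length $n+w$. ∎

For fixed $w$, obtaining $d>w$ with probability at least $1/2$ therefore requires $n-k\ge w\log_2n-O(1)$. A BCH code needs only about half of this redundancy, but using it as the precode does not preserve the advantage.

### C. Growth Rate

The average spectrum in [3] bounds the spectrum of a typical code from above. Lemma 1 provides a bound from below.

**Theorem 3.** Consider any sequence of precodes with $k/n\to r\in(0,1)$. Let $0<\tilde w<1/2$, and suppose that

$$g=r-1+H_b\!\left(\frac{\tilde w}{1+\omega}\right)>0 .$$

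For every $\eta>0$, with probability tending to one, at least $2^{n(g-\eta)}$ messages are encoded within distance $\tilde wn$ of $\mathbf Gc(U)$.

*Proof.* We may assume $\eta<g$. Choose $p<\tilde w/(1+\omega)$ and $r'$ such that $1-H_b(p)<r'<r-g+\eta$. Put $k'=\lceil r'n\rceil$ and $w=\lfloor pn\rfloor$.

Partition the messages uniformly at random into classes of size $2^{k'}$. Let $M'_s(u)$ be defined like $M_s(u)$, with $u'$ restricted to the class of $u$. Each class is itself a precode, so Lemma 2 gives

$$\mathbb E\max\{0,M'_w(U)-w\}\le n\,2^{n-k'}\Big/\binom nw\to0 .$$

With high probability over the partition and $U$, the mean of $M'_w(U)$ over $\mathbf G$ is thus at most $w+1$. Lemma 1 and (1) then imply $M'_0(U)\le\tilde wn$ with high probability.

Now condition on $\mathbf G$ and $U$, and let $L$ be the number of other messages encoded within distance $\tilde wn$. The probability that one of them lies in the class of $U$ is at most $L2^{k'-k}$. Hence $L\ge2^{k-k'}/n$ with high probability. Since $r-r'>g-\eta$, the claim follows. ∎

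For a linear precode the count does not depend on $U$, and it is the cumulative weight enumerator. If $\omega=0$, no precode can therefore bring its typical growth rate below that of a linear random code of the same overall rate.

## IV. Performance over Symmetric Channels

A binary-input memoryless symmetric (BMS) channel is equivalent to a BSC whose crossover probability $\theta\in[0,1/2]$ is drawn independently at each use and revealed to the receiver. Its capacity is $1-\mathbb EH_b(\theta)$. The erasure channel is the case $\theta\in\{0,1/2\}$.

In this section, error probabilities refer to maximum likelihood block decoding and are averaged over $U$ and $\mathbf G$. The following lemma is known [16], and we include its proof for completeness.

**Lemma 3.** If an ensemble has error probability $P$ on the BSC with crossover probability $p\le1/2$, then its error probability is at most $H_b(P)+kP$ on every BMS channel $W$ of capacity at least $1-H_b(p)$.

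*Proof.* Write $\pi*\theta=\pi(1-\theta)+(1-\pi)\theta$. An input bit with mean $\pi$ has mutual information $\mathbb E[H_b(\pi*\theta)-H_b(\theta)]$ with the output of $W$. The function $s\mapsto H_b(\pi*H_b^{-1}(s))$ is convex [18]. By Jensen's inequality, this information is at least that of the BSC with the capacity of $W$, and hence at least that of the BSC with parameter $p$.

Let $X_j$ and $Y_j$ be the $j$th channel input and output, and let $Y_{\sim j}$ denote the other outputs. Then

$$H(U|\mathbf G,Y)=H(U|\mathbf G,Y_{\sim j})-I(X_j;Y_j|\mathbf G,Y_{\sim j}).$$

Replacing the BSC by $W$ one position at a time therefore never increases $H(U|\mathbf G,Y)$. Initially this entropy is at most $H_b(P)+kP$, by Fano's inequality. At the end it is at least the error probability on $W$, since every distribution $\mu$ satisfies $1-\max\mu\le-\log_2\max\mu\le H(\mu)$. ∎

For $0<\delta<1/2$, define

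$$\psi(\delta)=\min\left\{1-H_b\!\left(\frac{\delta}{1+\omega}\right),\ \frac{1-H_b(\delta)}{1-\delta}\right\}.\tag{4}$$

**Theorem 4.** Fix any $\Omega$ and $\delta\in(0,1/2)$. Consider any sequence of precodes with $h\to\infty$ and $\liminf\bar d/n\ge\delta$. On every BMS channel $W$ of capacity $C>\psi(\delta)$, the error probability is exponentially small in $n$.

*Proof.* For large $n$ we have $\bar d>0$, which forces $k\le n$. Lemma 3 therefore preserves exponential decay.

Suppose first that $C>1-H_b(\delta/(1+\omega))$. Choose $p<p'<\delta/(1+\omega)$ with $1-H_b(p)\le C$. On the BSC with parameter $p$, more than $p'n$ errors occur with exponentially small probability. Theorem 1 and Lemma 3 give the claim.

Suppose now that $C(1-\delta)>1-H_b(\delta)$. Choose $p\in(0,\delta)$ and $\alpha<1-\delta$ with $\alpha C\ge1-H_b(p)$. Then choose $\eta,\tau>0$ such that

$$p(1-p)+4\eta<\delta(1-\delta),\qquad \alpha\Big(\frac1{1-\delta}+\tau\Big)<1.\tag{5}$$

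The first inequality implies $p+\eta<\delta$. We run the same encoder for $N=\lceil n/(1-\delta)\rceil$ symbols and send them over the BSC with parameter $p$.

*Step 1: close competitors are rare.* Let $E$ be the error pattern and $Y$ the output. Draw $U'$ from the posterior distribution of $U$ given $(\mathbf G,Y)$, conditionally independently of $U$. Put $E'=Y+\mathbf Gc(U')$, which has the same distribution as $E$. Call the pair *close* if, over the reals,

$$T=\sum_{j=1}^N(E_j-p)(E'_j-p)\ge-\eta N .$$

Except with exponentially small probability, $|E|$ and $|E'|$ are both within $\eta N$ of $pN$. There are then at least $n$ positions with $E_j=0$. The number of such positions at which the two codewords differ is

$$|E'|-\sum_jE_jE'_j=(1-p)|E'|-p|E|+p^2N-T.$$

For a close pair this is at most $(p(1-p)+2\eta)N\le(\delta-2\eta)n+1$.

Since $E$ is independent of $\mathbf G$, the first $n$ rows with $E_j=0$ form an LT matrix with the original distribution. By (1), the resulting code has distance at most $(\delta-2\eta)n+1$ with exponentially small probability. Hence $\varepsilon_n=\Pr\{U\ne U',\text{ close}\}$ is exponentially small.

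*Step 2: a short list contains the message.* Fix $\gamma>0$. Let $\mathcal L$ be the set of messages with posterior probability above $2^{-\gamma n}$, so that $\#\mathcal L\le2^{\gamma n}$. Put $\beta=\Pr\{U\notin\mathcal L\mid\mathbf G,Y\}$.

Given $(\mathbf G,Y)$ and $U,U'\notin\mathcal L$, the patterns $E$ and $E'$ are independent and identically distributed. The conditional mean of $T$ is therefore a sum of squares and is nonnegative. Since $T\le N$, the pair is close with conditional probability at least $\eta/(1+\eta)$. Also $\Pr\{U=U'\notin\mathcal L\}\le2^{-\gamma n}$. It follows that

$$\frac{\eta}{1+\eta}\,\mathbb E\beta^2\le\varepsilon_n+2^{-\gamma n}.$$

Thus $\Pr\{U\notin\mathcal L\}=\mathbb E\beta$ is exponentially small for every fixed $\gamma$.

*Step 3: a few more symbols resolve the list.* Send $\lceil\tau n\rceil$ further symbols, and select the member of $\mathcal L$ that is nearest on these symbols. If two messages have intermediate words at distance $l$, then $np_l\ge\bar d$. For large $n$ their codewords therefore differ in each new symbol with probability at least $\delta/2$.

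Put $z=2\sqrt{p(1-p)}<1$. By the union and Bhattacharyya bounds, a wrong member of $\mathcal L$ is at least as near as $U$ with probability at most

$$2^{\gamma n}\Big(1-\frac\delta2(1-z)\Big)^{\tau n}.$$

This is exponentially small if $\gamma$ is small enough. So the ensemble of length $N'=N+\lceil\tau n\rceil$ has exponentially small error probability on the BSC.

*Step 4: return to length $n$.* Let $W'$ act as $W$ with probability $\alpha$ and erase the symbol otherwise. Its capacity is $\alpha C\ge1-H_b(p)$. By Lemma 3, the ensemble of length $N'$ has exponentially small error probability on $W'$.

By (5), at most $n$ symbols are unerased, except with exponentially small probability. The rows of these symbols are independent LT rows. A receiver holding $n$ output symbols sent over $W$ can thus simulate this experiment, which proves the claim. ∎

If $\omega=0$, relative distance $\delta$ therefore guarantees recovery from any fraction of random erasures below $H_b(\delta)$. Likewise, if $\omega=0$ and the code meets the GV bound at rate $r$, it is reliable on every BMS channel of capacity above $r$.

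## V. Rate Regions

**Definition 2 (Rate–distance region).** The region $\mathscr R(\Omega)$ is the set of pairs $(r,\delta)\in(0,1)\times(0,1/2)$ for which some sequence of precodes has $k/n\to r$ and $\liminf\bar d/n\ge\delta$. The split of $r$ into $r_{\mathsf i}$ and $r_{\mathsf o}$ is unrestricted.

**Theorem 5.** For every $\Omega$,

$$\{(r,\delta):r\le1-H_b(\delta)\}\ \subseteq\ \mathscr R(\Omega)\ \subseteq\ \{(r,\delta):r\le\psi(\delta)\}.$$

If $\omega=0$, the inner and outer regions coincide, and the capacity threshold of Theorem 4 cannot be lowered for any $\delta$.

*Proof.* The first inclusion follows from the lower bound in Theorem 2. For the second, Theorem 4 and the converse to the channel coding theorem give $r\le C$ for every capacity $C>\psi(\delta)$.

If $\omega=0$, then $\psi(\delta)=1-H_b(\delta)$. There are codes of this rate with relative distance $\delta$, and they are unreliable on every channel of smaller capacity. ∎

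For every $\Omega$, the outer bound gives

$$1-r\ge\frac{H_b(\delta)-\delta}{1-\delta}=(1-o(1))H_b(\delta)\qquad(\delta\to0).$$

The GV redundancy is thus optimal to first order at high rates for all binary Raptor codes. For unrestricted binary codes, the classical bounds leave a factor of two in this regime. Table I compares the two regions with the rate bound that follows from decoding up to the Johnson radius.

**Table I. Bounds on the largest rate at relative distance $\delta$**

| $\delta$ | Exact value if $\omega=0$ | Upper bound for every $\Omega$ | $1-H_b(J(\delta))$ |
|---|---|---|---|
| 0.01 | 0.919 | 0.928 | 0.954 |
| 0.05 | 0.714 | 0.751 | 0.828 |
| 0.10 | 0.531 | 0.590 | 0.702 |
| 0.20 | 0.278 | 0.348 | 0.492 |

We now turn to the two distributions in [3, Table I], namely the standardized distribution $\Omega^{(1)}$ and the distribution $\Omega^{(2)}$ from [2]. Let $\Omega_*$ be the total probability of the odd degrees above one. The triples $(\Omega_1,\Omega_2,\Omega_*)$ are $(0.0098,\,0.4590,\,0.2909)$ and $(0.0048,\,0.4965,\,0.3576)$, respectively. For $0\le x\le1$,

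$$\Omega(-x)\ge-\Omega_1x+\Omega_2x^2-\Omega_*x^3 .$$

In both cases the right-hand side is positive for $x\ge0.06$. For $x\le0.06$ it is at least $-\Omega_1x+0.44x^2$. Hence

$$\omega\le\Omega_1^2/1.76<6\cdot10^{-5}.\tag{6}$$

Since $xH_b'(x)<0.41$ on $(0,1/2)$, integration gives

$$\psi(\delta)<1-H_b(\delta)+0.41\,\omega.\tag{7}$$

The inner and outer regions thus differ by less than $3\cdot10^{-5}$ in rate. When the rates are high, as in the examples of [3] with $r_{\mathsf o}=0.99$ and $r_{\mathsf i}\ge0.8$, even this margin is unavailable.

**Proposition 2.** Let $\Omega$ be $\Omega^{(1)}$ or $\Omega^{(2)}$, and fix limiting rates with $r<1$ and $r\,r_{\mathsf o}\ge1/2$. Every sequence of precodes has $\limsup\bar d/n<\delta_{\rm GV}(r)$.

*Proof.* Otherwise Theorem 4 applies along a subsequence with $\delta=\delta_{\rm GV}(r)$. By (7), the codes are reliable on the erasure channel of capacity $C=\min\{1,\,r+0.41\omega\}$.

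The receiver obtains about $Cn$ symbols, of which about $\Omega_1Cn$ have degree one. With high probability the number of these that repeat an earlier received row is $(f+o(1))n$, where

$$f=r_{\mathsf i}(x-1+e^{-x}),\qquad x=\Omega_1C/r_{\mathsf i}\ge\Omega_1r_{\mathsf o}.$$

Since $f$ increases with $x$ and $\Omega_1r_{\mathsf o}<0.01$, we get

$$f\ge0.49\,\Omega_1^2\,r\,r_{\mathsf o}\ge0.245\,\Omega_1^2>0.41\,\omega,$$

where the last step uses (6). Repeated rows carry no further information, so reliability requires $r\le C-f<r$. This is a contradiction. ∎

Finally, the restriction to the binary field matters. For square $q$ there are algebraic-geometry codes over $\mathbb F_q$ with $h\to\infty$ and distance at least $h-k-h/(\sqrt q-1)-o(h)$ [19]. Use one as the precode, with all output degrees equal to one. About $h(1-e^{-1/r_{\mathsf i}})$ distinct intermediate symbols are sampled, so the relative distance is asymptotically at least

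$$1-r-\frac1{2r_{\mathsf i}}-\frac{r_{\mathsf i}}{\sqrt q-1}.$$

For $q=2^{20}$, $r_{\mathsf i}=22$ and $r=1/2$ this exceeds $0.455$, while the $q$-ary GV rate at distance $0.455$ is below $0.496$. Over large fields, a Raptor code can therefore beat the GV bound.

## VI. Conclusions

We have shown that a binary fixed-rate Raptor code of relative distance $\delta$ corrects any fraction of random errors below $\delta/(1+\omega)$, for every precode chosen independently of the LT matrix. For degree distributions of zero excess, this determines the best expected minimum distance up to an additive constant. It also determines the rate–distance region and the channel capacity at which a given distance guarantees reliability. For these distributions no precode improves on a sufficiently long linear random one by more than a constant in expected distance.

For positive excess we have not determined the exact region. The remaining gap is very small for the distributions of [3], and it is of lower order at high rates in general. Closing it, for instance for $\Omega(x)=x^3$, is left open.

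## References

[1] M. Luby, "LT codes," in *Proc. IEEE FOCS*, 2002.

[2] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[3] F. Lázaro, E. Paolini, G. Liva, and G. Bauch, "On the weight distribution of fixed-rate Raptor codes," in *Proc. IEEE ISIT*, 2015, arXiv:1502.01567.

[4] F. Lázaro, E. Paolini, G. Liva, and G. Bauch, "Distance spectrum of fixed-rate Raptor codes with linear random precoders," *IEEE J. Sel. Areas Commun.*, 2016, arXiv:1511.00562.

[5] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[6] F. Pernice, O. Sprumont, and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," arXiv:2410.20020.

[7] A. Rudra and S. Uurtamo, "Two theorems on list decoding," in *Proc. APPROX-RANDOM*, 2010.

[8] R. McEliece, E. Rodemich, H. Rumsey, and L. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

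[9] O. Alrabiah and V. Guruswami, "Binary code rate bounds via classical–quantum channels," arXiv:2608.09347.

[10] T. Jiang and A. Vardy, "Asymptotic improvement of the Gilbert–Varshamov bound on the size of binary codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] "Linear codes exceeding the Gilbert–Varshamov bound," arXiv:2612.08065.

[12] J. Hao, H. Huang, G. Livshyts, and K. Tikhomirov, "Distribution of the minimum distance of random linear codes," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[13] V. Guruswami and J. Mosheiff, "Punctured low-bias codes behave like random linear codes," arXiv:2109.11725.

[14] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] M. Bayati, D. Gamarnik, and P. Tetali, "Combinatorial approach to the interpolation method and scaling limits in sparse random graphs," *Ann. Probab.*, vol. 41, 2013.

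[16] E. Şaşoğlu, "Polar coding theorems for discrete systems," Ph.D. dissertation, EPFL, 2011.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.

[18] A. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[19] M. Tsfasman, S. Vlăduţ, and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, vol. 109, 1982.
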